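# A counting proof for maximum capacity path expansion

Claude

*Autonomous unpublished manuscript*

**Abstract:** The maximum capacity path expansion problem asks how a budget should be spent on arc capacities to make the best path between two given nodes as wide as possible. For linear costs, Tayyebi and Deaconu proposed a hybrid Secant-Newton algorithm and derived its strong polynomiality from an earlier analysis of Newton's method. We give a direct proof, after correcting misprints and one boundary case in the algorithm. A telescoping sum shows that the differences of consecutive paths have distinct subset sums. Counting these sums bounds the number of iterations by $1+2m\log_2(2m+1)$. On a network with $n$ nodes and $m$ arcs, the algorithm therefore needs $O(m\log m\,(m+n\log n))$ arithmetic operations. For rational data, a rounded version also keeps all numbers of polynomial length. The same iteration bound holds for the ordinary discrete Newton method on every zero-one linear fractional problem with $m$ variables and positive denominator.

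**Keywords:** capacity expansion; maximum capacity path; discrete Newton method; distinct subset sums

**Mathematics Subject Classification:** 05C85, 90C27, 90C32

## 1. Introduction

The capacity of a path in a network is the smallest capacity of its arcs. Finding a path of maximum capacity between two nodes is a classical problem. In its expansion version, each arc capacity may be raised up to a given bound at a given cost, and the total cost is limited by a budget. One shortest path computation decides whether a prescribed capacity is affordable. The difficulty is to find the largest affordable capacity exactly, in a number of steps that is polynomial in the size of the graph.

### 1.1. Literature review

Expansion problems with a bottleneck objective were studied on networks by Yang and Zhang [12], and on general set systems by Zhang, Yang and Lin [14] and by Burkard, Klinz and Zhang [1]. Zhang and Liu [13] gave a strongly polynomial algorithm of Newton type.

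Tayyebi and Deaconu [10] treated paths. They solved the case of fixed costs by binary search. For linear costs, they added a second phase that combines Newton and secant steps. Their main theorem [10, Theorem 4.3] says that this hybrid algorithm is strongly polynomial. Its proof compares the algorithm with Newton's method and takes the bound on the number of iterations from [13].

The general analysis of the discrete Newton method is due to Radzik. On a ground set of $m$ elements, he obtained $O(m^4\log^2m)$ iterations [8] and later $O(m^2\log^2m)$ [9], with sharper bounds for particular network problems. Wang, Yang and Zhang [11] improved the general bound to $O(m^2\log m)$. Dadush, Koh, Natura and Végh [2] reached $O(m\log m)$ by adding a look-ahead step to the method. The analyses in [2, 9] rest on a lemma of Goemans about geometrically decreasing sums, which is still the tool used in recent work [6]. Megiddo's parametric search [7] is another route to strong polynomiality, but it leads to different algorithms.

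### 1.2. Our contribution

We prove the theorem of Tayyebi and Deaconu, for their algorithm with the corrections listed in Remark 4.2. The only outside result used is the running time of Dijkstra's algorithm.

The whole iteration bound is Lemma 4.4, whose proof consists of one telescoping sum and one count. The count is classical. It is the argument of Erdős and Moser for distinct subset sums [3], in the vector form known from coin weighing [4]. What we believe to be new is that it applies directly to the differences of consecutive Newton solutions. As a by-product, the $O(m\log m)$ bound of [2] holds without look-ahead.

Section 2 defines the problem. Section 3 describes the binary search, which settles fixed costs. Section 4 proves the main theorem and compares the proof with earlier ones. Section 5 concludes.

## 2. Problem statement

Let $G=(V,A)$ be a connected directed network with $n$ nodes and $m\ge2$ arcs. Let $s\ne t$ be nodes joined by at least one $st$-path. Each arc $e$ has a capacity $c_e\ge0$, an upper bound $u_e\ge c_e$ and a weight $w_e>0$. Given a budget $B\ge0$, the problem is to choose an $st$-path $P$ and increments $x_e$ that solve

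$$
\max\ \min_{e\in P}\,(c_e+x_e)\quad\text{s.t.}\quad \sum_{e\in A}b_e(x_e)\le B,\qquad 0\le x_e\le u_e-c_e\quad(e\in A). \tag{2.1}
$$

This is problem (2.2) of [10], with its zero-one variables replaced by the path they encode. There are two types of costs.

- **Fixed costs:** $b_e(0)=0$ and $b_e(x)=w_e$ for $x>0$. Here the bounds $u_e$ are finite.
- **Linear costs:** $b_e(x)=w_ex$. Here $u_e=+\infty$ is allowed.

As in [10], running time means the number of arithmetic operations and comparisons. The length of the numbers is treated in Corollary 4.6. A shortest path for nonnegative lengths is found in $T=O(m+n\log n)$ time by Dijkstra's algorithm with Fibonacci heaps [5].

For a level $z$, give arc $e$ the length

$$
\lambda_e(z)=\begin{cases}0 & z\le c_e,\\ b_e(z-c_e) & c_e<z\le u_e,\\ +\infty & z>u_e.\end{cases} \tag{2.2}
$$

Let $b(z)$ be the length of a shortest $st$-path. This function is nondecreasing.

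The cheapest way to give a path $P$ capacity at least $z$ is to take $x_e=\max\{0,z-c_e\}$ on $P$ and $x_e=0$ elsewhere. The length of $P$ is the cost of this choice if it respects the upper bounds, and is $+\infty$ otherwise. Hence *the optimal value $z^*$ is the largest $z$ with $b(z)\le B$*, and a shortest path at level $z^*$ gives an optimal solution. It therefore suffices to find $z^*$.

Let $z^{\min}$ and $z^{\max}$ be the maximum capacities of an $st$-path with respect to $c$ and $u$, respectively. Both are found in $O(m\log m)$ time by binary search with a reachability test. Put

$$
\bar z=\begin{cases}z^{\max}&\text{for fixed costs},\\ \min\{z^{\max},\ z^{\min}+B/\min_e w_e\}&\text{for linear costs}.\end{cases}
$$

**Lemma 2.1.** *We have $b(z^{\min})=0$, and $b(z)>B$ for all $z>\bar z$.*

*Proof.* A path of capacity $z^{\min}$ needs no increment. No path can be raised above $z^{\max}$. Finally, every $st$-path has an arc with $c_e\le z^{\min}$. With linear costs, the length of this arc exceeds $B$ when $z>z^{\min}+B/w_e$. □

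## 3. Fixed costs

The following binary search from [10] is used for both types of costs.

> **Algorithm 1.** Locating the optimal value.
>
> 1. If $b(\bar z)\le B$, stop with $z^*=\bar z$.
> 2. Let $v_1<\dots<v_r$ consist of $z^{\min}$, $\bar z$ and all values $c_e,u_e$ between them. Set $i=1$ and $j=r$.
> 3. While $j-i>1$, put $h=\lfloor (i+j)/2\rfloor$, and set $i=h$ if $b(v_h)\le B$ and $j=h$ otherwise.
> 4. Return $\alpha=v_i$ and $\beta=v_j$.

Step 1 is correct by Lemma 2.1, and Step 3 maintains $b(v_i)\le B<b(v_j)$. So in $O(T\log m)$ time the algorithm either finds $z^*$ or returns numbers with

$$
z^{\min}\le\alpha<\beta\le z^{\max},\qquad b(\alpha)\le B<b(\beta),\qquad c_e,u_e\notin(\alpha,\beta)\ \text{ for all } e. \tag{3.1}
$$

**Theorem 3.1** ([10, Theorem 3.2]). *Algorithm 1 solves problem (2.1) with fixed costs in $O(T\log m)$ time. If it does not stop in Step 1, then $z^*=\alpha$.*

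*Proof.* By (3.1), every $\lambda_e$ is constant on $(\alpha,\beta]$. Thus $b(z)=b(\beta)>B$ on this interval, while $b(\alpha)\le B$. □

## 4. Linear costs

Suppose now that the costs are linear and that Algorithm 1 has returned $\alpha$ and $\beta$. Let $\mathcal P$ be the set of $st$-paths all of whose arcs have $u_e\ge\beta$. It is nonempty because $\beta\le z^{\max}$. For real $z$, define

$$
\ell_e(z)=\begin{cases}w_e(z-c_e)&c_e\le\alpha,\\0&c_e\ge\beta,\end{cases}\qquad L_P(z)=\sum_{e\in P}\ell_e(z),\qquad g(z)=\min_{P\in\mathcal P}L_P(z). \tag{4.1}
$$

On $[\alpha,\beta]$ all $\ell_e$ are nonnegative, so $g$ can be evaluated there in time $T$.

Every $st$-path has an arc with $c_e\le z^{\min}\le\alpha$, so every $L_P$ is affine with positive slope. Hence $g$ is concave and strictly increasing, and there is a unique $\rho$ with $g(\rho)=B$.

**Lemma 4.1.** *We have $\rho<\beta$ and $z^*=\max\{\alpha,\rho\}$.*

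*Proof.* Let $\alpha<z\le\beta$. By (3.1), $\lambda_e(z)$ equals $\ell_e(z)$ if $u_e\ge\beta$, and $+\infty$ otherwise. So $b=g$ on $(\alpha,\beta]$, and in this interval $b(z)\le B$ holds exactly when $z\le\rho$. Both claims follow, since $b$ is nondecreasing and $b(\alpha)\le B<b(\beta)$. □

The hybrid algorithm approaches $\rho$ from both sides. The *Newton point* of a path $P$ is the solution of $L_P(z)=B$, namely

$$
N(P)=\frac{B+\sum_{e\in P:\,c_e\le\alpha}w_ec_e}{\sum_{e\in P:\,c_e\le\alpha}w_e}. \tag{4.2}
$$

For $z<y$, the *secant point* is the point where the line through $(z,g(z))$ and $(y,g(y))$ has height $B$, namely

$$
\sigma(z,y)=z+\frac{(B-g(z))(y-z)}{g(y)-g(z)}. \tag{4.3}
$$

> **Algorithm 2.** The hybrid method of Tayyebi and Deaconu.
>
> **Phase I.** Run Algorithm 1. If it stops in Step 1, return $\bar z$.
>
> **Phase II.** Set $z=\alpha$ and $y=\beta$. While $g(z)<B$, do the following.
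>
> 1. Find $P\in\mathcal P$ with $L_P(z)=g(z)$.
> 2. Compute $y'=\sigma(z,y)$ and $\hat y=\sigma(y',y)$.
> 3. Set $z=\max\{N(P),\hat y\}$ and $y=y'$.
>
> When the loop ends, return $z$.

**Remark 4.2.** We have made three corrections to the printed algorithms of [10].

1. The secant points are those described in words in [10]. The displayed formulas (4.9) and (4.11) there do not match that description.
2. The binary search tests $\bar z$ first, includes it in the list, and ends when its two indices are adjacent.
3. Phase II ignores arcs with $u_e\le\alpha$, and stops at once if $g(\alpha)\ge B$.

The last correction concerns a possible jump of $b$ at $\alpha$, which [10, Lemma 4.1] overlooks. Take $B=2$ and two parallel arcs from $s$ to $t$, with $(c_e,u_e,w_e)=(0,1,1)$ and $(0,3,3)$. Then $b(z)=z$ on $[0,1]$ and $b(z)=3z$ on $(1,3]$. Thus $z^*=1<\bar z$, but the printed stopping condition $b(z)=B$ never holds.

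The next lemma shows that the iterates stay on their own sides of $\rho$.

**Lemma 4.3.** *If an iteration starts with $z<\rho<y$, then*

$$
z<N(P)\le\rho\qquad\text{and}\qquad \hat y\le\rho\le y'<y .
$$

*Moreover, $y'=\rho$ implies $\hat y=\rho$.*

*Proof.* We have $L_P(z)<B=g(\rho)\le L_P(\rho)$, which gives the first claim. Since $g(z)<B<g(y)$, we have $z<y'<y$. A concave function lies on or above a secant line between its two defining points, and on or below it elsewhere. The first secant therefore gives $g(y')\ge B$, that is, $y'\ge\rho$. The second secant is increasing and has height at least $g(\rho)=B$ at $\rho$, so $\hat y\le\rho$. If $y'=\rho$, then (4.3) gives $\hat y=\rho$. □

It remains to bound the number of iterations. We use only that each path is shortest when it is chosen, that it then costs less than $B$, and that it costs at least $B$ at the next iterate.

**Lemma 4.4.** *Let each element $e$ of an $m$-element set carry an affine function $\ell_e$. Let $P_0,\dots,P_q$ be subsets whose sums $L_k=\sum_{e\in P_k}\ell_e$ are nondecreasing functions. Suppose that $z_0<\dots<z_q$ and that, for $1\le k\le q$,*

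$$
L_{k-1}(z_{k-1})\le L_k(z_{k-1})\qquad\text{and}\qquad L_k(z_k)<B\le L_{k-1}(z_k). \tag{4.4}
$$

*Then $2^q\le(q+1)^m$. Consequently, $q\le 2m\log_2(2m+1)$.*

*Proof.* Put $d_k=L_{k-1}-L_k$. This function is affine, and $d_k(z_{k-1})\le0<d_k(z_k)$ by (4.4). So $d_k(z)\le0$ for all $z\le z_{k-1}$. In particular, $d_j(z_k)\le0$ whenever $j>k$. Therefore

$$
d_k(z_k)-\sum_{j>k}|d_j(z_k)|\;=\;\sum_{j=k}^q d_j(z_k)\;=\;L_{k-1}(z_k)-L_q(z_k)\;\ge\;B-L_q(z_q)\;>\;0. \tag{4.5}
$$

It follows that the $2^q$ functions $\sum_{k\in I}d_k$, for $I\subseteq\{1,\dots,q\}$, are distinct. Indeed, if $k$ is the first index at which two sets differ, then (4.5) shows that their sums differ at $z_k$.

Now write $d_k=\sum_e\varepsilon_{ke}\ell_e$ with $\varepsilon_{ke}\in\{-1,0,1\}$. The function $\sum_{k\in I}d_k$ is determined by the $m$ integers $\sum_{k\in I}\varepsilon_{ke}$. As $I$ varies, each of them stays in an interval of length $\sum_k|\varepsilon_{ke}|\le q$, so it takes at most $q+1$ values. Hence $2^q\le(q+1)^m$.

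Finally, $q\le m\log_2(q+1)\le2m\sqrt q$ gives $q\le4m^2$. Thus $q\le m\log_2(4m^2+1)\le2m\log_2(2m+1)$. □

We can now prove the main theorem of [10], with an explicit bound.

**Theorem 4.5.** *Algorithm 2 solves problem (2.1) with linear costs in strongly polynomial time. More precisely, Phase II makes at most $1+2m\log_2(2m+1)$ iterations, and the algorithm uses $O(m\log m\,(m+n\log n))$ arithmetic operations and comparisons.*

*Proof.* Phase I takes $O(T\log m)$ time and is correct if it stops. Suppose that Phase II is reached. If $\rho\le\alpha$, it returns $\alpha$ at once, which is optimal by Lemma 4.1.

Otherwise it starts with $z<\rho<y$. By Lemma 4.3, each iteration increases $z$, decreases $y$, and ends either with $z=\rho$ or again with $z<\rho<y$. So $g$ is evaluated only in $[\alpha,\beta]$, each iteration takes $O(T)$ time, and the loop can stop only at $z=\rho=z^*$.

Suppose that $q+1$ iterations have been made. Let $z_0<\dots<z_q$ be their starting points and $P_0,\dots,P_q$ their paths. The three inequalities in (4.4) hold, in order, because $P_{k-1}$ is shortest at $z_{k-1}$, because $g(z_k)<B$, and because $z_k\ge N(P_{k-1})$. Lemma 4.4 gives $q\le2m\log_2(2m+1)$. □

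In the Turing model, strong polynomiality also requires all intermediate numbers to have polynomial length. This is not discussed in [10], and we do not claim it for unrounded secant points. Either of two small changes secures it. Let $\Gamma$ be the grid that divides $[\alpha,\beta]$ into $2^m$ equal parts.

**Corollary 4.6.** *Suppose that the data are rational. Change Algorithm 2 in one of the following ways.*

*(a) Omit the secant points, and set $z=N(P)$ in Step 3.*

*(b) Just before Step 3, round $y'$ up to $\Gamma$, and replace $\hat y$ by $\max\{\alpha,\hat y\}$ rounded down to $\Gamma$.*

*Then Theorem 4.5 still holds, and all numbers have length polynomial in that of the input.*

*Proof.* In both cases the new $z$ lies in $[N(P),\rho]$. In case (b), the new $y$ lies in $[\rho,\beta]$. It equals $\rho$ only if $y'=\hat y=\rho\in\Gamma$, and then the new $z$ equals $\rho$ too. Each rounding takes $m$ bisections. So the proof of Theorem 4.5 applies.

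Every iterate is now a point of $\Gamma$ or a ratio (4.2), and so has polynomial length. The other numbers in an iteration are grid points, sums of arc lengths along paths, or the results of a bounded number of operations on such numbers. □

### 4.1. Theoretical comparison

The proof in [10] leaves the iteration bound to [13]. The standard way to prove such a bound [9] has three stages.

1. An inequality between consecutive residuals and slopes shows that a potential decreases geometrically.
2. The decreasing quantities are related to signed sums of a fixed list of numbers.
3. Goemans' lemma, which needs its own proof, bounds the length of a geometrically decreasing sequence of such sums.

The simplest earlier analysis known to us is that of [2]. It shortens the second stage by using a Bregman divergence as the potential. However, it needs a look-ahead step that Algorithm 2 does not take, a two-case proof that the divergence halves, and Goemans' lemma.

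The present proof needs no potential, rate of convergence or look-ahead. It tests each difference $d_k$ at its own point $z_k$, where all later differences have the same sign and telescope. It also allows any step at least as long as Newton's that does not pass $\rho$, so no comparison between two algorithms is needed.

Lemma 4.4 does not involve the graph. It therefore also improves the $O(m^2\log m)$ bound of [11] for the ordinary method.

**Corollary 4.7.** *Let $X\subseteq\{0,1\}^m$ be nonempty, and let $a,p\in\mathbb R^m$ satisfy $p^\top x>0$ for all $x\in X$. The discrete Newton method for $\min_{x\in X}a^\top x/p^\top x$ starts from the ratio $\delta_0$ of a point of $X$. At $\delta_k$, it finds $x_k\in X$ minimizing $(a-\delta_kp)^\top x$. If this minimum is negative, it updates $\delta_{k+1}=a^\top x_k/p^\top x_k$, and otherwise it stops. The method reaches the minimum ratio after at most $1+2m\log_2(2m+1)$ updates.*

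*Proof.* Suppose that updates are made for $k=0,\dots,q$. Take $B=0$, $\ell_e(z)=a_e+p_ez$ and $z_k=-\delta_k$, and let $P_k$ be the support of $x_k$. Each $L_k$ is increasing, and $L_k(z_k)<0=L_k(z_{k+1})$. So the $z_k$ increase. Together with the minimality of $x_k$, this gives (4.4), and Lemma 4.4 bounds $q$. When the method stops, its value is the ratio of a point of $X$, and no point of $X$ has a smaller ratio. □

## 5. Conclusions

The corrected hybrid algorithm for maximum capacity path expansion with linear costs needs only $O(m\log m)$ shortest path computations. The reason is inequality (4.5): the differences of consecutive paths have distinct subset sums, and $m$ arcs leave room for only $O(m\log m)$ such differences. This argument does not use the structure of paths, and we do not know whether that structure allows a bound of $O(m)$ iterations.
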